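\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hD}{\widehat D}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Outcome-Anchored TACIT: Minimax Handoff Estimation\\
from Corrupted Teacher Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a learned handoff rule suffer when its teacher is wrong? For the
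TACIT-Switch model, Lei and Huang bound the local estimation error by
\(O(\sqrt{p/n}+\rho)\) when a fraction \(\rho\) of the records carry an
incorrect interval. We show that the term \(\rho\) can often be removed, and we
determine when. The teacher cannot alter the paired rollout outcomes, and these
outcomes carry information about the timing parameters. Measuring that
information by a number \(v\), we prove that the minimax error is of order
\(\sqrt{p/n}+\min\{\rho,1/(v\sqrt n)\}\). This holds for every regular
sub-Gaussian design, with \(p\le n^{1-\nu}\) for any fixed \(\nu>0\). We also
find the sharp cost of misspecifying the outcome model. If
\(v\gtrsim p^{-1/2}\), the clean rate is attainable even when every interval is
adversarial. The guarantee is global. The estimator knows neither \(\rho\) nor
\(v\), and runs in polynomial time for a fixed number of diagnostics.
\end{abstract}

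\section{Introduction}

An agent driven by a cheap language model may need to pass control to a
stronger one. TACIT-Switch \citep{lei2026} learns when to do so from two
sources: the outcomes of paired Cheap and Strong rollouts, and intervals of
plausible handoff steps marked by an offline teacher. The intervals are
judgments and can be wrong. Theorem~1 of that paper shows that, if at most
\(\rho n\) of them are replaced, the working likelihood has a stationary point
within \(O(\sqrt{p/n}+G_T\rho)\) of its clean target. The statement is local,
assumes uniform concentration of the Hessian, and needs \(H_T\rho\le\mu/4\).
Here \(\mu\) is the curvature, and \(G_T,H_T\) bound the effect of one
replacement on the gradient and the Hessian. These effects scale with \(x\) and
\(xx^\top\), so for task features of length \(\sqrt p\) the two constants are
typically of order \(\sqrt p\) and \(p\).

General results on robust regression also leave a term of order nearly
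\(\rho\). The rate \(\sqrt{p/n}+\rho\) is optimal under Huber contamination
\citep{chen2018,gao2020}, and trimmed likelihood is optimal up to logarithms
for several generalized linear models \citep{awasthi2022}. For Gaussian linear
regression with clean covariates, \citet{diakonikolas2026} improve \(\rho\) to
the sharp \(\rho/\sqrt{\log(n\rho^2/p+e)}\), and give evidence that
polynomial-time methods cannot achieve this gain. In survival analysis,
\citet{deng2026} handle inaccurate interval-censored diagnoses through a
semiparametric likelihood. None of these settings has an adversary who controls
one part of a response while another part is protected.

TACIT records have this structure. When Strong succeeds, the failure or success
of Cheap tells us whether the threshold was crossed by the end of the episode.
This is a current-status observation \citep[see][]{huang1996}, and the teacher
has no say in it. With \(d\) trajectory diagnostics, the outcomes determine all
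but at most \(d\) of the \(p\) parameters. They also inform the remaining \(d\),
at a strength \(v\) that depends on how terminal risk varies beyond what the
task features explain. Our main result is that, for regular designs and a
correct outcome model, the minimax error is
\begin{equation}
  \sqrt{\frac pn}+\min\Big\{\rho,\ \frac1{v\sqrt n}\Big\}
  \qquad\text{for all }\rho\in[0,1].
  \label{eq:headline}
\end{equation}
The second term contains neither a logarithm nor the dimension \(p\).

A minimum of this kind is familiar from combining an unbiased sample with a
possibly biased one \citep{chen2021}. Our tools also have precedents. We use
tournaments of tests \citep{birge2006}, clipped likelihood ratios
\citep{huber1965}, and the small-ball method \citep{mendelson2015}. Plug-in
estimates of a coefficient can lose the root-\(n\) rate once \(p\gg\sqrt n\)
\citep{lin2024}. We remove that bias by estimating Taylor terms with products
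of independent estimates, following \citet{koltchinskii2023}; see also
\citet{chang2026}. Our contribution is the rate~\eqref{eq:headline} for
corrupted intervals and its extension to misspecified outcomes.
Theorem~\ref{thm:upper} gives the upper bound and Theorem~\ref{thm:lower} the
lower bound. We then exhibit a design on which the working-likelihood estimator
is inconsistent while ours converges at rate \(n^{-1/2}\).

\section{Problem Formulation and Corrupted Supervision}
\label{sec:problem}

\subsection{The threshold model}

A task is described by \(z=(x,U(0),\dots,U(H))\). Here \(x\in\mathbb R^k\) holds
its features and \(U(t)\in\mathbb R_+^d\) is the sum of its nonnegative
diagnostics up to step \(t\), with \(U(-1)=0\). The finite horizon \(H\) may
vary between tasks. Cumulative risk is \(R_w(t)=w^\top U(t)\), with \(w\) in the
simplex. In the model of \citet{lei2026}, Strong succeeds (\(B=1\)) with
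probability \(\pi_\gamma(x)=\operatorname{sigmoid}(x^\top\gamma)\). Given \(z\)
and \(B=1\), the threshold satisfies \(\log\kappa\sim N(x^\top\beta,s^2)\). Let
\(T\) be the first step with \(R_w(t)\ge\kappa\), and \(T=\infty\) if there is
none.

We use the coordinates \(a=1/s\), \(b=\beta/s\), \(\psi=(a,w)\) and
\(\theta=(\gamma,b,\psi)\), so there are \(p=2k+d\) free parameters. Put
\[
  \eta_\theta(t)=a\log R_w(t)-x^\top b,\qquad
  h_\psi=a\log R_w(H),\qquad
  q_\theta(t)=\pi_\gamma(x)\Phi(\eta_\theta(t)).
\]
The model law of \(T\) given \(z\) and \(B=1\) is
\(P_\theta(T\le t\mid z)=\Phi(\eta_\theta(t))\), and \(q_\theta\) is the handoff
score.

Fix \(K\ge2\). The parameter space is \(\Theta=\mathbb B\times\mathbb
B\times\Psi\), where \(\mathbb B\) is the centered ball of radius \(K\) in
\(\mathbb R^k\). The set \(\Psi\) is a convex polytope on which
\(1/K\le a\le K\) and \(w_j\ge1/K\), and it contains a \(d\)-dimensional ball
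of radius \(1/K\). In particular \(d\le K\). The change of coordinates to
\((w,\gamma,\beta,s)\) is bi-Lipschitz on \(\Theta\), so our bounds hold in
either system. We write \(|\cdot|\) for the Euclidean norm and \(\|\cdot\|_q\)
for the \(L^q\) norm of a random variable.

\subsection{Outcomes, windows, and the adversary}

Let \(\Delta=1\) if Cheap fails and Strong succeeds, and \(\Delta=0\) otherwise.
On \(\{B=1\}\) we have \(\Delta=\ind\{T\le H\}\). We call \((z,B,\Delta)\) the
\emph{outcome record}. As in the working likelihood, Cheap's outcome is
discarded when \(B=0\). The \(n\) clean records are i.i.d., and the data are
related to a target \(\theta^*\in\Theta\) as follows.

\paragraph{Outcomes.}
The functions \(\pi^\circ(z)=\Prob(B=1\mid z)\) and
\(F^\circ(z)=\Prob(\Delta=1\mid z,B=1)\) satisfy
\begin{equation}
  \|\pi^\circ-\pi_{\gamma^*}\|_2\le\zeta,\qquad
  \|F^\circ-\Phi(h_{\psi^*}-x^\top b^*)\|_2\le\zeta .
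  \label{eq:misfit}
\end{equation}
The outcome model is correct when \(\zeta=0\).

\paragraph{Windows.}
Given \(z\) and \(\Delta=1\), the crossing has law
\(P_{\theta^*}(\cdot\mid z,T\le H)\). A random set \(\cC\subseteq\{0,\dots,H\}\)
with \(H\in\cC\) lists the right endpoints of a partition into windows. It is
independent of \((B,\Delta,T)\) given \(z\). The clean label \(I\) is the window
containing \(T\), and \(I=\{\infty\}\) when \(\Delta=0\). We call the law of
\((z,\cC)\) the \emph{design}. The design is unknown and \(\cC\) is unobserved.

This describes every interval coarsening at random \citep{heitjan1991}. Indeed,
suppose that \([t,t']\) is reported with probability \(g([t,t']\mid z)\)
whenever it contains \(T\). Placing that weight on the arc \(t-1\to t'\) gives a
unit flow from \(-1\) to \(H\). A decomposition of the flow into paths gives the
law of \(\cC\).

\paragraph{Corruption.}
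After seeing all records, an adversary replaces up to \(\rho n\) of the windows
with \(\Delta=1\) by arbitrary windows. Outcome records are unchanged, as in
\citet{lei2026}. Any \(\rho\in[0,1]\) is allowed.

A non-ignorable teacher, or an incorrect timing model before the horizon, can be
charged to \(\rho\). Suppose the actual conditional law of the window is at mean
total variation distance \(\rho_0\) from the one above. A maximal coupling and
Bernstein's inequality show that, with probability \(1-\delta\), this adds at
most \(2\rho_0n+C\log(1/\delta)\) replacements.

\section{Outcome Anchoring: Information, Estimation, and Deployment}

\subsection{What the outcomes identify}

For known \(\psi\), the outcomes follow a logistic regression in \(\gamma\) and a
probit regression in \(b\) with offset \(h_\psi\). Their information about
\(\psi\) is measured by
\begin{equation}
  D(\psi,\psi')=\min_{u\in\mathbb R^k}\|h_\psi-h_{\psi'}-x^\top u\|_2,
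  \qquad
  v=\inf_{\psi\ne\psi'}\frac{D(\psi,\psi')}{|\psi-\psi'|}.
  \label{eq:v}
\end{equation}
We call the design \emph{regular} if some seminorm \(|\cdot|_*\) satisfies
\(|\psi-\psi'|_*\le D(\psi,\psi')\le K|\psi-\psi'|_*\) on \(\Psi\). The seminorm
may be anisotropic or degenerate. With one diagnostic every design is regular,
and \(v\) is the root-mean-square residual from regressing \(\log R_w(H)\) on
\(x\). Section~\ref{sec:example} gives regular designs for every \(d\).

\subsection{Estimation and minimax rate}

Split the sample into four equal parts \(\cS_1,\dots,\cS_4\), and let \(\cG\) be
a grid in \(\Psi\) at scale \(n^{-1/2}\).
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item From the outcomes in \(\cS_1\), fit \(\widehat\gamma\), and fit a
coefficient \(\widehat b_\psi\) for each \(\psi\in\cG\).
\item Compare the candidates \((\widehat b_\psi,\psi)\) by bounded tests on
\(\cS_2\), obtaining a winner \(\widetilde\psi\). Only this step reads the
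teacher's windows.
\item From the outcomes in \(\cS_3\) and \(\cS_4\), build a set
\(\mathcal A\subseteq\cG\) of plausible values of \(\psi\).
\item Let \(\widehat\psi\) be the point of \(\mathcal A\) nearest to
\(\widetilde\psi\).
\end{enumerate}
Set \(\widetilde\theta=(\widehat\gamma,\widehat b_{\widetilde\psi},
\widetilde\psi)\) and \(\widehat\theta=(\widehat\gamma,\widehat
b_{\widehat\psi},\widehat\psi)\). Appendix~\ref{app:theory} specifies each step.
There are \(O(n^d)\) comparisons, each requiring only convex minimization,
linear algebra and sums over steps. The procedure uses \(\Theta\), \(K\), the
tolerance \(\zeta\), and the numbers \(\nu,\delta\) below. It does not use
\(\rho\), \(v\), or the design.

Assumption~\ref{ass:design} asks for sub-Gaussian linear predictors and for
identifiability of \(\psi\) from clean records. It places no bound on the
influence of a record or on the probability of a window.

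\begin{theorem}[Global recovery under arbitrary interval corruption]
\label{thm:upper}
Suppose Assumption~\ref{ass:design} holds. Let \(\delta\in(0,1/2]\) and
\(\varepsilon_n=\sqrt{\{p+\log(1/\delta)\}/n}\).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all \(n\) and \(p\), with probability at least \(1-\delta\),
\[
  |\widetilde\theta-\theta^*|\le C(\varepsilon_n+\zeta+\rho).
\]
\item Fix \(\nu\in(0,1)\). If \(p\le n^{1-\nu}\) and \(\delta\ge1/n\), then with
probability at least \(1-\delta\),
\begin{equation}
  |\widehat\theta-\theta^*|\le C\left[\varepsilon_n+\zeta+
  \min\left\{\rho,\ \frac1v\left(\zeta+
  \sqrt{\frac{\Lambda+\log(1/\delta)}{n}}\right)\right\}\right].
  \label{eq:upper}
\end{equation}
Here \(\Lambda=0\) for regular designs and \(\Lambda=\log(e+1/v)\) otherwise. If
\(v=0\), the minimum is read as \(\rho\).
\end{enumerate}
The constant \(C\) depends only on \(K\) and, in (b), on \(\nu\).
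\end{theorem}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Fix any regular design satisfying Assumption~\ref{ass:design}, any \(n\), and
\(\rho,\zeta\in[0,1]\). For every estimator \(\check\theta\), even one that
knows the design, \(\rho\) and \(\zeta\), there are a target
\(\theta^*\in\Theta\), an outcome law satisfying~\eqref{eq:misfit}, and an
adversary such that
\[
  |\check\theta-\theta^*|\ge c\min\left\{1,\ \sqrt{\frac pn}+\zeta+
  \min\Big\{\rho,\frac{\zeta+n^{-1/2}}{v}\Big\}\right\}
\]
with probability at least \(1/4\). The constant \(c>0\) depends only on \(K\).
\end{theorem}

At fixed confidence the two bounds agree in all of \(n,p,\rho,\zeta\) and \(v\).
Taking \(\zeta=0\) gives~\eqref{eq:headline}. Corruption then leaves the rate
unchanged when \(v\gtrsim p^{-1/2}\); without regularity,
\(v\gtrsim\sqrt{\log(ep)/p}\) suffices. For a regular design, the full term
\(\rho\) is unavoidable when \(v\lesssim1/(\rho\sqrt n)\).

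\citet{lei2026} measure error from a minimizer \(\theta^\dagger\) of the
population working objective. Under a correct model and no penalty, \(\theta^*\)
is such a minimizer. Otherwise Theorem~\ref{thm:upper} applies to any
\(\theta^\dagger\in\Theta\), with its outcome misfit counted in \(\zeta\) and
its window misfit in \(\rho\). The earlier guarantee can also be retained under
any misfit, provided its radius \(r_\dagger\) is known. In the coordinates of
that theorem, project \(\widehat\theta\) onto the ball of radius \(r_\dagger\)
around its local estimator. Whenever that ball contains \(\theta^\dagger\), the
projection has error at most
\(\min\{2r_\dagger,|\widehat\theta-\theta^\dagger|\}\).

\subsection{Online handoff}

The score bound of \citet{lei2026} assumes a Lipschitz condition. On \(\Theta\)
that condition can be proved, with no dependence on the horizon.

\begin{corollary}[Score recovery]
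\label{cor:score}
For every task and diagnostic sequence,
\[
  \max_t|q_{\widehat\theta}(t)-q_{\theta^*}(t)|
  \le C(1+|x|)\,|\widehat\theta-\theta^*|.
\]
Under Assumption~\ref{ass:design}, the root-mean-square of the left side over a
fresh task is at most \(C|\widehat\theta-\theta^*|\).
\end{corollary}

If the score error on a task is at most \(\epsilon\), the fitted rule with
decision threshold \(\alpha\) therefore switches between the times at which
\(q_{\theta^*}\) reaches \(\alpha-\epsilon\) and \(\alpha+\epsilon\).

\section{A Controlled Example}
\label{sec:example}

The following designs realize every regime of~\eqref{eq:headline}. Let \(x\)
consist of an intercept and \(k-1\) independent standard normal features.
Independently, draw \(Y\) uniformly from the list
\(0,e_1,\dots,e_d,\mathbf1\) in \(\mathbb R^d\). For \(\lambda\in[0,1]\), set
\[
  H=1,\qquad \cC=\{0,1\},\qquad U(0)=(\mathbf1+Y)/4,\qquad
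  U(1)=\mathbf1+\lambda Y .
\]

\begin{proposition}
\label{prop:example}
For \(K\) large enough in terms of \(\Psi\) alone, these designs are regular,
satisfy Assumption~\ref{ass:design}, and have \(v\asymp\lambda\). Take \(k=1\),
\(\lambda=1\), \(\zeta=0\) and any fixed \(\rho>0\). There is an adversary such
that, almost surely for all large \(n\), every stationary point in \(\Theta\) of
the working likelihood is at distance at least \(c\rho\) from \(\theta^*\).
\end{proposition}

On the same data, Theorem~\ref{thm:upper}(b) gives error \(O(n^{-1/2})\) at any
fixed confidence. Thus no sharper analysis of the original estimator could
yield~\eqref{eq:headline}.

\section{Conclusion and Limitations}

A corrupted teacher can do harm only along directions that the rollout outcomes
leave unresolved. Restricting the teacher to those directions gives the minimax
rate, at every corruption level and without knowledge of that level.

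The gain relies on the outcome model. It disappears when \(\zeta\gtrsim v\rho\),
and Theorem~\ref{thm:lower} shows that it must. On real agent data \(\zeta\) may
be large, for instance when episode length itself reveals success. Part (b) of
Theorem~\ref{thm:upper} does not cover \(p\) proportional to \(n\), and we have
no matching lower bound for irregular designs. The constants deteriorate as
\(d\) grows or \(w\) approaches the boundary of the simplex. The estimator was
built to attain the rate and has not been tested on agent benchmarks.

\subsection*{Reproducibility statement}
The results are theoretical. The appendix contains the assumption, the full
estimator and all proofs.

\subsection*{AI use statement}
An AI system derived the results and wrote this manuscript.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2022)]{awasthi2022}
P.~Awasthi, A.~Das, W.~Kong, and R.~Sen.
Trimmed maximum likelihood estimation for robust learning in generalized linear
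models. arXiv:2206.04777, 2022.

\bibitem[Birg\'e(2006)]{birge2006}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum
likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
42:273--325, 2006.

\bibitem[Chang \& Kuchibhotla(2026)]{chang2026}
W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation
in Banach spaces. arXiv:2604.01470, 2026.

\bibitem[Chen et~al.(2018)]{chen2018}
M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation
under Huber's contamination model. \emph{Ann. Statist.}, 46:1932--1960, 2018.

\bibitem[Chen et~al.(2021)]{chen2021}
S.~Chen, B.~Zhang, and T.~Ye. Minimax rates and adaptivity in combining
experimental and observational data. arXiv:2109.10522, 2021.

\bibitem[Deng et~al.(2026)]{deng2026}
Y.~Deng, D.~Zeng, and Y.~Wang. Semiparametric analysis of interval-censored data
subject to inaccurate diagnoses with a terminal event. arXiv:2601.07044, 2026.

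\bibitem[Diakonikolas et~al.(2026)]{diakonikolas2026}
I.~Diakonikolas, C.~Gao, D.~M. Kane, A.~Pensia, and D.~Xie. Robust regression
with adaptive contamination in response: Optimal rates and computational
barriers. arXiv:2604.04228, 2026.

\bibitem[Gao(2020)]{gao2020}
C.~Gao. Robust regression via multivariate regression depth. \emph{Bernoulli},
26:1139--1170, 2020.

\bibitem[Heitjan \& Rubin(1991)]{heitjan1991}
D.~F. Heitjan and D.~B. Rubin. Ignorability and coarse data.
\emph{Ann. Statist.}, 19:2244--2253, 1991.

\bibitem[Huang(1996)]{huang1996}
J.~Huang. Efficient estimation for the proportional hazards model with interval
censoring. \emph{Ann. Statist.}, 24:540--568, 1996.

\bibitem[Huber(1965)]{huber1965}
P.~J. Huber. A robust version of the probability ratio test.
\emph{Ann. Math. Statist.}, 36:1753--1758, 1965.

\bibitem[Koltchinskii \& Li(2023)]{koltchinskii2023}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and
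infinite-dimensional models. arXiv preprint, 2023.

\bibitem[Lei \& Huang(2026)]{lei2026}
J.~Lei and J.~Huang. TACIT-Switch: Cost-aware model escalation for LLM agents
from censored supervision. arXiv:2608.27911, 2026.

\bibitem[Lin et~al.(2024)]{lin2024}
L.~Lin, F.~Su, W.~Mou, P.~Ding, and M.~J. Wainwright. When is it worthwhile to
jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909,
2024.

\bibitem[Mendelson(2015)]{mendelson2015}
S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62(3), 2015.

\bibitem[Vershynin(2012)]{vershynin2012}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In
\emph{Compressed Sensing}. Cambridge University Press, 2012.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press,
2018.

\end{thebibliography}

\appendix

\section{Finite-Sample Theory}
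\label{app:theory}

\subsection{Design conditions and standard tools}

Write \(\|\cdot\|_{\sg}\) for the sub-Gaussian norm, and put
\[
  \bar R(t)=\mathbf1^\top U(t),\qquad
  \cC_K=\{t\in\cC:\bar R(t)\ge\bar R(H)/K\},\qquad
  G_\psi(t)=a\log\frac{R_w(H)}{R_w(t)}.
\]

\begin{assumption}[Sub-Gaussian design and identifiable timing]
\label{ass:design}
For all \(u\in\mathbb R^k\) and \(\psi,\psi'\in\Psi\):
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \(\E xx^\top\succeq I_k/K\), \(\|x^\top u\|_{\sg}\le K|u|\), and
\(\|\log\bar R(H)\|_{\sg}\le K\).
\item The function \(f=h_\psi-h_{\psi'}-x^\top u\) satisfies
\(\|f\|_{\sg}\le K\|f\|_2\).
\item \(D(\psi,\psi')+\big\|\max_{t\in\cC_K}|G_\psi(t)-G_{\psi'}(t)|\big\|_2
\ge|\psi-\psi'|/K\).
\end{enumerate}
\end{assumption}

Item (iii) takes the place of a curvature assumption. It involves only \(\psi\)
and the design, and it permits \(v=0\). Item (ii) is used only for
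Theorem~\ref{thm:upper}(b).

Below, \(c,C>0\) depend only on \(K\) and \(\nu\) and may change between lines.
The standard normal density is \(\varphi\), and \(\Prob_N\) is an average over
\(N\) independent records. We use three standard facts, with \(t\ge1\).
\begin{enumerate}[label=(T\arabic*),leftmargin=*,itemsep=2pt]
\item Suppose \(\|f\|_{\sg}\le C\|f\|_2\) on an \(m\)-dimensional linear space of
functions. If \(N/m\) exceeds a large enough constant, then with probability at
least \(1-2e^{-cN}\) the empirical and population \(L^2\) norms agree within a
factor 2 on that space \citep[Theorem~5.39]{vershynin2012}.
\item Over a class of events of VC dimension \(O(m)\),
\(\sup|\Prob_N-\Prob|\le C\sqrt{(m+t)/N}\) with probability at least
\(1-e^{-t}\) \citep[Theorem~8.3.23, with bounded differences]{vershynin2018}.
\item If a vector in \(\mathbb R^m\) has \(C\)-sub-Gaussian unit projections, its
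sample mean is within \(C\sqrt{(m+t)/N}\) of its mean with probability at least
\(1-e^{-t}\). This is a union bound over a \(1/2\)-net of the sphere.
\end{enumerate}

Since \(\bar R/K\le R_w\le\bar R\) and \(|\log R_w-\log R_{w'}|\le K|w-w'|\),
\begin{equation}
  \|h_\psi\|_{\sg}\le C,\qquad \|h_\psi-h_{\psi'}\|_{\sg}\le C|\psi-\psi'|.
  \label{eq:hlip}
\end{equation}
In particular, \(D\) is a pseudometric with \(D(\psi,\psi')\le C|\psi-\psi'|\).

Because \(\Theta\) has bounded diameter, in proving Theorem~\ref{thm:upper} we
may assume that \(n\) is large and \(\zeta\) is small. For \(u>0\),
\begin{equation}
  \Prob(\pi^\circ<u)\le\Prob(\pi_{\gamma^*}<2u)+\zeta^2/u^2 .
  \label{eq:pi}
\end{equation}
This falls below any prescribed constant if we first take \(u\), and then
\(\zeta\), small enough.

A \emph{tournament} on a finite metric space declares at most one winner in each
pair. The loss of a point is its largest distance to a point that beats it, or
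zero if none does. The output is a point of least loss. We use one property:
\begin{equation}
  \text{if \(y_0\) beats every point at distance greater than \(r\), the output
  is within \(r\) of \(y_0\).}
  \label{eq:tournament}
\end{equation}
Indeed, \(y_0\) then has loss at most \(r\), and all those points have larger
loss.

\subsection{Fitting the outcomes}

In this subsection \(\xi=\xi(z)\in\mathbb R^m\), \(o=o(z)\), and
\(\vartheta\in\mathbb R^m\) satisfy
\begin{equation}
\begin{gathered}
  \E\xi\xi^\top\succeq cI_m,\qquad \|u^\top\xi\|_{\sg}\le C|u|,\qquad
  \|o\|_2\le C,\\
  |\vartheta|\le C_0,\qquad
  \|F^\circ-\Phi(o+\xi^\top\vartheta)\|_2\le\chi,
\end{gathered}
\label{eq:probit}
\end{equation}
where \(C_0\) is a known constant. Let \(\Phi_1\) be an antiderivative of
\(\Phi\). The \emph{convex fit} \(\bar\vartheta\) minimizes
\[
  \Prob_N B\{\Phi_1(o+\xi^\top\vartheta')-\Delta\,\xi^\top\vartheta'\}
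  \qquad\text{over }|\vartheta'|\le C_0 .
\]

\begin{lemma}
\label{lem:fit}
For \(t\ge1\), with probability at least \(1-e^{-t}\),
\(|\bar\vartheta-\vartheta|\le C\{\sqrt{(m+t)/N}+\chi\}\). If \(N\ge C(m+t)\),
then on the same event
\begin{equation}
  \Prob_N\xi\xi^\top\preceq CI_m,\qquad
  \Prob_N B\varphi(o+\xi^\top\vartheta')\xi\xi^\top\succeq cI_m
  \quad\text{for all }|\vartheta'|\le C_0.
  \label{eq:gram}
\end{equation}
Likewise, the logistic likelihood maximizer \(\widehat\gamma\) over \(\mathbb B\)
satisfies \(|\widehat\gamma-\gamma^*|\le C\{\sqrt{(k+t)/N}+\zeta\}\) with
probability at least \(1-e^{-t}\).
\end{lemma}

\begin{proof}
The error bound is trivial unless \(N\ge C(m+t)\). For a unit vector \(u\), the
Paley--Zygmund inequality gives \(\Prob(|u^\top\xi|\ge c)\ge c\). By Markov's
inequality and~\eqref{eq:pi}, the event
\[
  \{B=1,\ |o|\le C,\ |\xi^\top\vartheta'|\le C,\ |u^\top\xi|\ge c\}
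\]
has probability bounded below, uniformly in \(u\) and \(\vartheta'\). These
events form a class of VC dimension \(O(m)\). Hence (T2) gives the second part
of~\eqref{eq:gram}, and (T1) gives the first.

The objective is therefore \(c\)-strongly convex on the ball. Its gradient at
\(\vartheta\) is \(\Prob_N B\xi\{\Phi(o+\xi^\top\vartheta)-\Delta\}\). The mean
of this gradient has norm at most \(C\chi\) by Cauchy--Schwarz, and (T3) bounds
its fluctuation. Strong convexity and the optimality of \(\bar\vartheta\) bound
\(|\bar\vartheta-\vartheta|\) by \(C\) times the norm of the gradient. The
logistic case is the same, with weight one, response \(B\), and the sigmoid in
place of \(\Phi\).
\end{proof}

Lemma~\ref{lem:fit} alone would give \(\sqrt p/(v\sqrt n)\)
in~\eqref{eq:headline}. The following bias correction removes the factor
\(\sqrt p\).

\begin{lemma}
\label{lem:debias}
Suppose~\eqref{eq:probit} holds with known \(\chi\), and \(m\le N^{1-\nu/2}\).
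There is a polynomial-time estimator of the first coordinate \(\vartheta_1\)
whose error is at most \(C(N^{-1/2}+\chi)\) with probability at least \(0.9\).
\end{lemma}

\begin{proof}
Let \(r=\sqrt{m/N}\) and \(J=\lceil2/\nu\rceil\), so that \(r^J\le N^{-1/2}\). If
\(\chi\ge r\) or \(N\) is bounded, the convex fit suffices. Otherwise split the
records into a bounded number of folds of size \(N'\asymp N\). Use one for a
pilot, and one for each internal node of a complete \(J\)-ary tree of height
\(J\).

\emph{Construction.} Let \(\bar\vartheta\) be the convex fit on the pilot fold,
and put
\[
  g_*=\vartheta-\bar\vartheta,\qquad \bar\eta=o+\xi^\top\bar\vartheta,\qquad
  A_j=\Phi^{(j)}(\bar\eta)/j! .
\]
The functions \(A_j\) are bounded, and \(|g_*|\le Cr\) with probability at least
\(0.99\). Leaves output \(0\). An internal node whose children output
\(g_1,\dots,g_J\) uses its own fold to output
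\[
  g=\Gamma^{-1}\Prob_{N'}B\xi\Big\{\Delta-\Phi(\bar\eta)
     -\sum_{j=2}^JA_j\prod_{l\le j}\xi^\top g_l\Big\},\qquad
  \Gamma=\Prob_{N'}B\varphi(\bar\eta)\xi\xi^\top,
\]
or \(0\) if \(\Gamma\) is singular. The estimator is the first coordinate of
\(\bar\vartheta+g_{\rm root}\).

Let \(\cF\) be generated by the pilot fold and all pairs \((z_i,B_i)\). We claim
that, on an \(\cF\)-measurable event of probability at least \(0.95\), each node
of height \(\iota\) satisfies
\begin{equation}
  |\E[g\mid\cF]-g_*|\le C(r^{\iota+1}+\chi),\qquad
  \operatorname{Cov}(g\mid\cF)\preceq CI_m/N .
  \label{eq:induction}
\end{equation}
This holds at the leaves. The tree has bounded size, so constants may grow at
each level, and each node may be allowed a small constant failure probability.

\emph{Bias.} Suppose~\eqref{eq:induction} holds for the children of a node of
height \(\iota\). Put \(\mu_l=\E[g_l\mid\cF]\), so \(|\mu_l|\le Cr\). These
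vectors depend only on the pilot and on descendant folds, and are thus
independent of the node's fold. When \(\Gamma\) is invertible,
\[
  \E[g\mid\cF]-g_*=\Gamma^{-1}\Prob_{N'}B\xi f,\qquad
  f=F^\circ-\Phi(\bar\eta)-\varphi(\bar\eta)\xi^\top g_*
    -\sum_{j=2}^JA_j\prod_{l\le j}\xi^\top\mu_l .
\]
Expand \(\Phi(\bar\eta+\xi^\top g_*)\) to order \(J\), and telescope each
difference \((\xi^\top g_*)^j-\prod_{l\le j}\xi^\top\mu_l\). H\"older's
inequality and sub-Gaussianity give, for the norm over a fresh \(z\),
\[
  \|f\|_2\le\chi+Cr^{J+1}+Cr\max_l|\mu_l-g_*|\le C(r^{\iota+1}+\chi).
\]
By Lemma~\ref{lem:fit}, Markov's inequality and a union bound, outside an event
of small probability the node's fold satisfies~\eqref{eq:gram} and
\[
  \Prob_{N'}f^2\le C\|f\|_2^2,\qquad
  \max_{i,l}|\xi_i^\top\mu_l|\le Cr\sqrt{\log N}\le C .
\]
Then \(|\Gamma^{-1}\Prob_{N'}B\xi f|\le C(\Prob_{N'}f^2)^{1/2}\), which proves
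the bias bound.

\emph{Variance.} Work conditionally on \(\cF\). The children's outputs and the
responses \(\Delta_i\) in the node's fold are then independent. Fix a unit
vector \(u\) and set \(\omega_i=B_iu^\top\Gamma^{-1}\xi_i/N'\).
By~\eqref{eq:gram},
\[
  \sum_i\omega_i^2\le C/N,\qquad
  \Big|\sum_iy_i\xi_i\Big|^2\le CN\sum_iy_i^2\quad\text{for all real }(y_i).
\]
In particular \(|\xi_i|^2\le CN\), so
\(\E(\xi_i^\top g_l)^2\le(\xi_i^\top\mu_l)^2+C|\xi_i|^2/N\le C\).

The term \(\sum_i\omega_i\Delta_i\) of \(u^\top g\) has variance at most \(C/N\).
The other random terms are
\(W_j=\sum_i\omega_iA_j(z_i)\prod_{l\le j}\xi_i^\top g_l\). Each is linear in
each of its \(g_l\), so the Efron--Stein inequality gives
\begin{align*}
  \operatorname{Var}W_j
  &\le\frac CN\sum_{l\le j}\E\Big|\sum_i\omega_iA_j(z_i)\,\xi_i
      \prod_{l'\le j,\,l'\ne l}\xi_i^\top g_{l'}\Big|^2\\
  &\le C\sum_{l\le j}\sum_i\omega_i^2
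      \prod_{l'\le j,\,l'\ne l}\E(\xi_i^\top g_{l'})^2\le\frac CN .
\end{align*}
This proves~\eqref{eq:induction}. Chebyshev's inequality at the root completes
the proof.
\end{proof}

\subsection{A bounded test from the windows}

Write \(y=(b,\psi)\) for the timing parameters. Fix \(y\ne y'\) and let
\(r=|y-y'|\). Conditionally on \(z\), define
\[
  Q=\frac{P_y+P_{y'}}2,\qquad
  \ell(t)=\frac{P_{y'}(T=t\mid z)-P_y(T=t\mid z)}
               {P_{y'}(T=t\mid z)+P_y(T=t\mid z)},
\]
with \(0/0=0\). Thus \(P_{y'}=(1+\ell)Q\) and \(P_y=(1-\ell)Q\). For a function
\(f\) of \((z,T)\), write \(\bar f(I)=\E_Q[f\mid z,T\in I]\), taken to be zero on
null windows. Computing \(\bar f\) does not require \(\cC\). In unconditional
expectations \(\E_Q\), the pair \((z,\cC)\) follows the design and \(T\) follows
\(Q(\cdot\mid z)\).

\begin{lemma}
\label{lem:lr}
For every \(z\) with \(U(H)\ne0\),
\begin{equation}
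  \E_Q[\ell^4\mid z]^{1/4}\le
  C\{r(1+|x^\top b|+|x^\top b'|)+|x^\top(b-b')|\}.
  \label{eq:fourth}
\end{equation}
Moreover, \(\E_Q\ell^4\le Cr^4\) and
\(\E_Q[\pi^\circ\bar\ell(I)^2]\ge cr^2\).
\end{lemma}

\begin{proof}
Interpolate \(U\) linearly on \([-1,H]\), and put \(U(\sigma)=(1+\sigma-H)U(H)\)
for \(\sigma>H\). Let \(\sigma\) now denote the continuous time at which \(R_w\)
first reaches \(\kappa\). Then \(T=\lceil\sigma\rceil\) if \(\sigma\le H\), and
\(T=\infty\) otherwise. The density of \(\sigma\) is
\[
  f_y(\sigma)=\varphi(\eta_y(\sigma))\,a\,
  \frac{w^\top U'(\sigma)}{w^\top U(\sigma)},
\]
where \(U'\) is the time derivative. Its support does not depend on \(y\), and
\(Z=\eta_y(\sigma)\) is standard normal under \(f_y\).

Move along \(y_\tau=y+\tau(y'-y)\), with dots denoting derivatives in \(\tau\).
At the current parameter, the score is
\[
  S_\tau=-Z\Big\{\frac{\dot a}a(Z+x^\top b)+a\frac{\dot w^\top U}{w^\top U}
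   -x^\top\dot b\Big\}+\frac{\dot a}a
   +\frac{\dot w^\top U'}{w^\top U'}-\frac{\dot w^\top U}{w^\top U}.
\]
Since \(U,U'\ge0\) and \(w_j\ge1/K\), the ratios involving \(\dot w\) are at most
\(Kr\) in absolute value. Hence \(\E_{y_\tau}[S_\tau^4\mid z]^{1/4}\) is bounded
by the right side of~\eqref{eq:fourth}.

For \(u,u'\ge0\) we have \(|u'-u|\le4(u+u')^{3/4}|u'^{1/4}-u^{1/4}|\). Also
\(\partial_\tau f_{y_\tau}^{1/4}=S_\tau f_{y_\tau}^{1/4}/4\). Jensen's
inequality, applied first to the map \(\sigma\mapsto T\) and then in \(\tau\),
yields
\[
  \E_Q[\ell^4\mid z]\le\frac12\int\frac{(f_{y'}-f_y)^4}{(f_{y'}+f_y)^3}
  \le128\int(f_{y'}^{1/4}-f_y^{1/4})^4
  \le\frac12\int_0^1\E_{y_\tau}[S_\tau^4\mid z]\,d\tau .
\]
This proves~\eqref{eq:fourth}. Assumption~\ref{ass:design}(i) then gives
\(\E_Q\ell^4\le Cr^4\).

For the lower bound, let \(W=\max_{t\in\cC_K}|\eta_y(t)-\eta_{y'}(t)|\). On
\(\cC_K\) we have \(\eta_y(t)=\eta_y(H)-G_\psi(t)\), where \(G_\psi(t)\) is
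bounded and Lipschitz in \(\psi\). Thus \(\|W\|_4\le Cr\). Since \(H\in\cC_K\),
\[
  D(\psi,\psi')\le\|W\|_2,\qquad
  \max_{t\in\cC_K}|G_\psi(t)-G_{\psi'}(t)|\le2W .
\]
Assumption~\ref{ass:design}(iii) gives \(|\psi-\psi'|\le3K\|W\|_2\).
By~\eqref{eq:hlip}, \(\|x^\top(b-b')\|_2\le\|W\|_2+C|\psi-\psi'|\). Therefore
\(\|W\|_2\ge cr\).

Let \(E=\{\pi^\circ\ge c,\ |\eta_y(H)|\le C,\ |\eta_{y'}(H)|\le C\}\).
By~\eqref{eq:pi} and Markov's inequality, its constants can be chosen so that
\(\E W^2\ind_{E^c}\le\|W\|_4^2\,\Prob(E^c)^{1/2}\le\|W\|_2^2/2\). For
\(t\in\cC\), the event \(\{T\le t\}\) is a union of windows. Hence, on \(E\),
\[
  cW\le\max_{t\in\cC_K}|\Phi(\eta_y(t))-\Phi(\eta_{y'}(t))|
  \le2\,\E_Q[\bar\ell(I)^2\mid z,\cC]^{1/2}.
\]
Square, multiply by \(\pi^\circ\ind_E\), and take expectations.
\end{proof}

Let \(\ell_M\) be \(\ell/r\) clipped to \([-M,M]\). We clip before averaging over
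the window, so that the statistic can be centered without knowing the design:
\[
  V_{y,y'}=B\{\overline{\ell_M}(I)-\E_Q[\ell_M\mid z]\}.
\]
Then \(V_{y',y}=-V_{y,y'}\), and \(|V_{y,y'}|\le2M\) on every record, corrupted
or not.

\begin{lemma}
\label{lem:test}
For a large enough constant \(M\), a clean record satisfies
\(\E V_{y,y'}\ge cr-C(\zeta+|y'-y^*|)\).
\end{lemma}

\begin{proof}
First suppose that \(T\sim P_{y'}\) given \(z\) and \(B=1\). Write
\(\|f\|_\circ^2=\E_Q[\pi^\circ f^2]\). Using \(P_{y'}=(1+\ell)Q\) and
\(\E_Q[\ell\mid z]=0\), the mean of \(V_{y,y'}\) is
\[
  \E_Q[\pi^\circ\,\bar\ell\;\overline{\ell_M}]
  \ge\|\bar\ell\|_\circ\big(\|\bar\ell\|_\circ/r-\|\ell_M-\ell/r\|_\circ\big).
\]
By Lemma~\ref{lem:lr}, \(\|\bar\ell\|_\circ\ge cr\) and
\(\|\ell_M-\ell/r\|_\circ^2\le\E_Q(\ell/r)^4/M^2\le C/M^2\). So this mean is at
least \(cr\) for large \(M\).

The actual law of a clean record is within total variation \(\zeta\) of the law
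with \(T\sim P_{y^*}\). By Lemma~\ref{lem:lr} applied to \(y^*\) and \(y'\), that
law is within \(C|y'-y^*|\) of the one just considered. Since \(V_{y,y'}\) is
bounded, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take \(\cG\subset\Psi\) to be \(n^{-1/2}\)-separated with covering radius at most
\(Cn^{-1/2}\). Let \(\psi_0\in\cG\) be nearest to \(\psi^*\). Comparing volumes
gives
\begin{equation}
  |\cG|\le Cn^{d/2},\qquad
  \sup_{\psi'}\sum_{\psi\in\cG}e^{-cn|\psi-\psi'|^2}\le C .
  \label{eq:grid}
\end{equation}

\paragraph{Step 1: candidates.}
On \(\cS_1\), let \(\widehat\gamma\) be the logistic fit. Let \(\widehat b_\psi\)
be the convex fit with \(o=h_\psi\), \(\xi=-x\) and \(C_0=K\).
Condition~\eqref{eq:probit} holds with \(\vartheta=b^*\) and
\(\chi=\zeta+C|\psi-\psi^*|\). Apply Lemma~\ref{lem:fit} with
\(t=\log(C/\delta)+n|\psi-\psi^*|^2\), and sum the failure probabilities
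using~\eqref{eq:grid}. With probability at least \(1-\delta/4\),
\begin{equation}
  |\widehat\gamma-\gamma^*|+|\widehat b_\psi-b^*|
  \le C(\varepsilon_n+\zeta+|\psi-\psi^*|)\qquad\text{for all }\psi\in\cG .
  \label{eq:profile}
\end{equation}
Because this holds for all \(\psi\), it also covers a choice of \(\psi\)
influenced by the adversary.

\paragraph{Step 2: window tournament.}
Give the candidates \(y_\psi=(\widehat b_\psi,\psi)\) the Euclidean metric.
Declare that \(y'\) beats \(y\) if the average of \(V_{y,y'}\) over the observed
\(\cS_2\) is positive. Let \(y_{\widetilde\psi}\) be the output.

Condition on outcomes in \(\cS_1\) for which~\eqref{eq:profile} holds. The
candidates are then fixed, and \(|y_{\psi_0}-y^*|\le C(\varepsilon_n+\zeta)\).
Let \(r_0\) be a large constant multiple of \(\varepsilon_n+\zeta+\rho\).
Consider a candidate with \(r=|y_\psi-y_{\psi_0}|>r_0\). By
Lemma~\ref{lem:test}, the clean mean of \(V_{y_\psi,y_{\psi_0}}\) is at least
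\(cr\). Any corruption moves its average by at most \(CM\rho<cr/2\). Hoeffding's
inequality for the clean average shows that \(y_{\psi_0}\) wins, against every
adversary, except with probability
\[
  e^{-cnr^2}\le e^{-cnr_0^2/2}\,e^{-cn|\psi-\psi_0|^2/2}.
\]
By~\eqref{eq:grid} these probabilities sum to at most \(\delta/4\). Outside that
event, \eqref{eq:tournament} gives
\begin{equation}
  |\widetilde\psi-\psi_0|\le C(\varepsilon_n+\zeta+\rho).
  \label{eq:teacher}
\end{equation}
Together with~\eqref{eq:profile}, this proves part (a).

\paragraph{Step 3: an empirical version of \(D\).}
For \(\psi,\psi'\in\cG\), regress \(h_{\psi'}-h_\psi\) on \(x\) by least squares
in \(\cS_3\). Let \(\widehat u\) be the coefficient and \(\hD(\psi,\psi')\) the
root-mean-square residual. Residuals are linear in the response, so \(\hD\) is a
pseudometric.

By Assumption~\ref{ass:design}(i)--(ii), fact (T1) applies to the span of
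\(h_{\psi'}-h_\psi\) and the coordinates of \(x\). Its conclusion holds for all
pairs except with probability \(2|\cG|^2e^{-cn}\le\delta/4\). Condition on
outcomes in \(\cS_3\) for which it holds. Then \(D/2\le\hD\le2D\) on \(\cG\), and
\(|\widehat u|\le C\).

Let \(\cN\subseteq\cG\) be a maximal \(n^{-1/2}\)-separated set for \(\hD\).
Choose \(\psi_1\in\cN\) with \(\hD(\psi_1,\psi_0)\le n^{-1/2}\). Then
\(D(\psi_1,\psi^*)\le Cn^{-1/2}\). By~\eqref{eq:misfit}, \eqref{eq:v}
and~\eqref{eq:hlip}, some \(b_1\) with \(|b_1|\le C\) satisfies
\[
  \|F^\circ-\Phi(h_{\psi_1}-x^\top b_1)\|_2\le\chi:=\zeta+Cn^{-1/2}.
\]

\paragraph{Step 4: outcome tournament.}
We compare the pairs \(\psi,\psi'\in\cN\) with \(\hD=\hD(\psi,\psi')>C_1\chi\),
each in one fixed order. For such a pair set
\[
  o=h_\psi,\qquad
  \xi=\Big(\frac{h_{\psi'}-h_\psi-x^\top\widehat u}{\hD},\ -x\Big).
\]
The Gram matrix of \(\xi\) on \(\cS_3\) is block diagonal, with blocks \(1\) and
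the Gram matrix of \(x\). By Step 3, \(\E\xi\xi^\top\) has eigenvalues in
\([c,C]\). Assumption~\ref{ass:design}(i)--(ii) then makes \(\xi\)
sub-Gaussian. Hence~\eqref{eq:probit} holds with
\[
  \vartheta=(0,b_1)\quad\text{if }\psi=\psi_1,\qquad
  \vartheta=(\hD,b_1-\widehat u)\quad\text{if }\psi'=\psi_1 .
\]

Split \(\cS_4\) into \(L=L(\psi,\psi')=\lfloor\min\{c_1n\hD^2,\log^2n\}\rfloor\)
equal groups, and apply Lemma~\ref{lem:debias} in each. Declare \(\psi'\) the
winner if more than half of the estimates exceed \(\hD/2\), and \(\psi\)
otherwise.

For large \(n\), the group size \(N\) is at least \(n/(8L)\), and
\(k+1\le n^{1-\nu}\le N^{1-\nu/2}\). Choose \(c_1\) small and then \(C_1\) large.
Then \(L\ge1\), and the error bound of Lemma~\ref{lem:debias} is at most
\(C(\sqrt{8c_1}+1/C_1)\hD<\hD/2\). By Hoeffding's inequality, \(\psi_1\) loses a
given comparison with probability at most \(e^{-2(0.4)^2L}\le e^{-L/4}\).

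Let \(\widehat r\) be the smallest \(r\ge C_1\chi\) such that
\begin{equation}
  \max_{\psi\in\cN}\ \sum_{\psi'\in\cN:\ \hD(\psi,\psi')>r}
  e^{-L(\psi,\psi')/4}\le\delta/4 .
  \label{eq:radius}
\end{equation}
This radius is computed from \(\cS_3\) alone. Let \(\psi_A\) be the output of the
tournament on \((\cN,\hD)\), and define
\[
  \mathcal A=\{\psi\in\cG:\hD(\psi,\psi_A)\le\widehat r+n^{-1/2}\}.
\]
By~\eqref{eq:tournament} and~\eqref{eq:radius},
\(\hD(\psi_A,\psi_1)\le\widehat r\) except with probability \(\delta/4\). In that
case \(\psi_0\in\mathcal A\).

\paragraph{Step 5: size of the radius.}
Assume \(v>0\). For \(t\ge1\), count the points of \(\cN\) within \(\hD\)-distance
\(t/\sqrt n\) of a given point of \(\cN\). They are \(n^{-1/2}\)-separated in a
Euclidean ball of radius \(2t/(v\sqrt n)\), so there are at most
\((1+4t/v)^d\) of them. For a regular design, they are also
\(1/(2K\sqrt n)\)-separated in a \(|\cdot|_*\)-ball of radius \(2t/\sqrt n\).
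Comparing volumes modulo the kernel of the seminorm bounds their number by
\((1+8Kt)^d\).

In both cases the count is at most \((Cte^\Lambda)^d\). Summing over shells, the
left side of~\eqref{eq:radius} at \(r=t/\sqrt n\ge C_1\chi\) is at most
\[
  Ce^{d\Lambda-ct^2}+Cn^{d/2}e^{-(\log n)^2/4}.
\]
The second term is below \(\delta/8\) for large \(n\), because \(\delta\ge1/n\).
Therefore
\begin{equation}
  \widehat r\le C\Big(\zeta+\sqrt{\{\Lambda+\log(1/\delta)\}/n}\Big).
  \label{eq:rbound}
\end{equation}

\paragraph{Step 6: conclusion.}
The events in Steps 1--4 hold together with probability at least \(1-\delta\).
On their intersection, both \(\psi_0\) and \(\widehat\psi\) lie in
\(\mathcal A\), and \(\widehat\psi\) is at least as close to \(\widetilde\psi\)
as \(\psi_0\) is. Hence
\[
  |\widehat\psi-\psi_0|\le2|\widetilde\psi-\psi_0|,\qquad
  v|\widehat\psi-\psi_0|\le2\hD(\widehat\psi,\psi_0)\le4(\widehat r+n^{-1/2}).
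\]
Insert~\eqref{eq:teacher} and~\eqref{eq:rbound}, take the smaller bound, and
apply~\eqref{eq:profile} at \(\widehat\psi\). This proves~\eqref{eq:upper}.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound for each of the three summands, capped at one.

\emph{Sampling error.} Use the exact model without corruption, and vary only
\(\gamma\). The Kullback--Leibler divergence of one record is at most
\(\E\{x^\top(\gamma-\gamma')\}^2/8\le C|\gamma-\gamma'|^2\). For large \(k\),
apply Fano's inequality to \(2^k\) points that are \(r/2\)-separated in a ball of
radius \(r=c\min\{1,\sqrt{k/n}\}\). For bounded \(k\), use two such points and
Pinsker's inequality. This gives the first term, since \(p\le(2+K)k\).

\emph{Misfit.} Take \(\gamma=0\) and \(|\gamma'|=c\zeta\), with the same timing
parameters. The exact law for \(\gamma\) also satisfies~\eqref{eq:misfit} for
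\(\gamma'\), so the two targets cannot be distinguished.

\emph{Corruption.} Assume \(\rho>0\), and let
\(r=c_2\min\{\rho,(\zeta+n^{-1/2})/v\}\) with \(c_2\) small. Since
\(|\psi-\psi'|_*\le D(\psi,\psi')\), compactness gives a unit vector \(u\)
parallel to \(\Psi\) with \(|u|_*\le v\). Let \(\psi\) be the center of the ball
contained in \(\Psi\), and put \(\psi'=\psi+ru\). Let \(b'\) be the population
least-squares coefficient of \(h_{\psi'}-h_\psi\) on \(x\), so that
\(|b'|\le Cr\). Then \(\theta=(0,0,\psi)\) and \(\theta'=(0,b',\psi')\) lie in
\(\Theta\), and
\begin{equation}
  r\le|\theta-\theta'|\le Cr,\qquad
  \|\eta_\theta(H)-\eta_{\theta'}(H)\|_2=D(\psi,\psi')
  \le Kc_2(\zeta+n^{-1/2}).
  \label{eq:pair}
\end{equation}

Under \(\theta\), use the exact model without corruption. Under \(\theta'\) there
are two cases. If \(\zeta\ge n^{-1/2}\), take \(F^\circ=\Phi(\eta_\theta(H))\).
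This is allowed by~\eqref{eq:pair} and makes the two outcome laws equal.
Otherwise use the exact model. Since \(\sqrt\Phi\) and \(\sqrt{1-\Phi}\) are
Lipschitz, the squared Hellinger distance per outcome record is then at most
\(Cc_2^2/n\). In both cases, the laws of the \(n\) outcome records are within
total variation \(1/8\).

It remains to hide the windows. For laws \(P,P'\) and an event \(E\) of positive
probability under both,
\[
  P(E)\,\mathrm{TV}\big(P(\cdot\mid E),P'(\cdot\mid E)\big)
  \le\tfrac12\sum_{t\in E}|P(t)-P'(t)|+\tfrac12|P(E)-P'(E)|
  \le\mathrm{TV}(P,P'),
\]
and the same holds with \(P'(E)\) in front. Under \(\theta'\), the adversary
treats each record with \(\Delta=1\) independently. It uses a maximal coupling
to give the window the conditional law it would have under \(\theta\), given
\(z\) and \(\Delta=1\). Apply the last display with \(E=\{T\le H\}\), and note
that coarsening does not increase total variation. By~\eqref{eq:fourth}, a
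record is changed with probability at most \(Cr\).

By Markov's inequality, more than \(\rho n\) changes are needed with probability
at most \(Cc_2\le1/8\). On that event the adversary does nothing. The two
observed samples are therefore within total variation \(1/4\). Under one of
them, any estimator has error at least \(r/2\) with probability at least
\(3/8\).
\qed

\subsection{Proofs of Corollary~\ref{cor:score} and Proposition~\ref{prop:example}}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
If \(U(H)=0\), both scores vanish. Otherwise, for any \(\theta,\theta'\in\Theta\),
\[
  \max_t|q_\theta(t)-q_{\theta'}(t)|
  \le|x^\top(\gamma-\gamma')|+\E_Q[\,|\ell|\mid z].
\]
Apply~\eqref{eq:fourth}. Cauchy--Schwarz gives the pointwise bound, and
Assumption~\ref{ass:design}(i) gives the root-mean-square bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Here \(h_\psi=a\log(1+\lambda w^\top Y)\), and \(D(\psi,\psi')\) is the standard
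deviation of \(h_\psi-h_{\psi'}\). That difference vanishes at \(Y=0\), so
\(D\asymp\max_Y|h_\psi-h_{\psi'}|\). For \(\lambda>0\), the map
\(\psi\mapsto f=h_\psi/\lambda\) has the inverse
\[
  a=\frac{\lambda f(\mathbf1)}{\log(1+\lambda)},\qquad
  w_j=\frac{\exp\{\lambda f(e_j)/a\}-1}{\lambda}.
\]
Both maps are Lipschitz uniformly in \(\lambda\in(0,1]\). Thus
\(D\asymp\lambda|\psi-\psi'|\), which also holds at \(\lambda=0\). This gives
regularity and \(v\asymp\lambda\).

Item (i) of Assumption~\ref{ass:design} is immediate. Each function in item (ii)
is a function of \(Y\) plus an independent centered normal variable. The two
parts are orthogonal, and each has sub-Gaussian norm at most \(C\) times its
\(L^2\) norm. For item (iii), note that \(\cC_K=\{0,1\}\) when \(K\ge4\), and that
\[
  h_\psi-G_\psi(0)=a\log\{(1+w^\top Y)/4\}.
\]
Its values at \(Y=0\) and \(Y=e_j\) determine \(a\) and \(w_j\) in a Lipschitz
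way. Since \(\max_Y|h_\psi-h_{\psi'}|\le CD(\psi,\psi')\), item (iii) follows.

Now take \(k=1\), \(\lambda=1\) and \(\zeta=0\). The adversary changes each window
\(\{1\}\) to \(\{0\}\) with probability \(\rho/2\), subject to its budget. Almost
surely the budget is not binding for large \(n\). With \(Z=a\log\kappa-b\), the
derivative in \(b\) of a record's log-likelihood is
\(B\,\E_\theta[Z\mid z,T\in I]\). It has mean zero at \(\theta^*\) on clean data.
On corrupted data, its average at \(\theta^*\) converges almost surely to
\[
  \frac\rho2\,\E\Big[B\,\ind\{T=1\}
  \big(\E[Z\mid z,T=0]-\E[Z\mid z,T=1]\big)\Big]\le-c\rho .
\]
There are finitely many possible records, each with a smooth positive likelihood
on the compact set \(\Theta\). The average derivative is therefore
\(C\)-Lipschitz in \(\theta\), and it cannot vanish within distance \(c\rho\) of
\(\theta^*\) for large \(n\). The penalty of \citet{lei2026} excludes intercepts,
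so it does not affect this conclusion.
\end{proof}

\end{document}
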